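# A Value Modulus Governs Robust Policy Transfer with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a robust policy for a target Markov decision process (MDP) from a few target samples and side information relating the target to a known source. Existing guarantees bound the policy's error by the total variation error of a kernel estimate. We replace that quantity by a *value modulus*: the largest change in value between two kernels that satisfy the side information and whose rows are statistically indistinguishable. For arbitrary convex constraints on the rows, and for finite unions of such constraints, we construct a learner whose training and evaluation errors are bounded by this modulus. The bound holds once the sample size per state-action pair exceeds the robust effective horizon, up to logarithms. We prove a matching lower bound, including the dependence on the discount factor and the uncertainty radius, on problems whose side information does not distinguish between actions.

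## 1 Introduction

A policy trained in one environment is often deployed in another. Data from the second environment are scarce, but something is usually known about how the two differ. Their transition laws may be close, have a bounded density ratio, or share some moments. We ask how much such knowledge is worth.

Anonymous (n.d.) studies this question for robust MDPs with total variation (TV) uncertainty. That paper estimates the target kernel $P_{\rm t}$ by constrained maximum likelihood and plans around the estimate $\hat P$. Its main result (Theorems 4 and 5 there, read in the supremum norm) bounds the evaluation error of the resulting policy by
$$\|V^*-V^{\hat\pi}\|\le \frac{2}{(1-\gamma)^2}\max_{s,a}\|\hat P^{s,a}-P_{\rm t}^{s,a}\|_{TV},\tag{1}$$
and the training error by half as much.

The bound (1) leaves the question open. With $S$ states and $n$ samples per pair, the TV error can be of order $\sqrt{S/n}$. It counts errors in directions that affect no value function. The bound also ignores the uncertainty radius. We give a different learner, and a guarantee without these losses.

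**Summary of Contributions:**

1. **We bound both errors by a value modulus.** Theorem 3 applies to every convex constraint on the rows, including distance, density and moment constraints, and to finite unions of convex constraints. The target may lie on the boundary of the constraint set.

2. **We prove a matching lower bound.** Theorem 4 shows that the modulus and its horizon factor are both necessary. For convex side information that treats actions alike, this determines the non-robust minimax risk of each problem up to logarithms.

3. **We improve on (1) for every choice of kernel estimator.** For convex side information and every $n\ge1$, Corollary 5 is at least as strong, up to logarithms, as the best worst-case guarantee that (1) can yield. Section 5 shows that the gain can be arbitrarily large.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the learner and the results, and Section 5 gives examples. Notation and proofs are in Appendices A and B.

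## 2 Related Work

**Transfer with side information.** The closest works are Anonymous (n.d.) and Awad et al. (2026). The latter prove bounds of the form (1). For Lipschitz families with $d_0$ free parameters, they also obtain a gap of order $(1-\gamma)^{-2}\sqrt{d_0/n}$. Feng et al. (2019) study an approximate model within a TV ball, Lyu et al. (2025) study predicted kernels, and Qu et al. (2024) study data from shifted dynamics. These works treat particular forms of prior knowledge, whereas our bounds are expressed through the constraint set itself.

**Robust RL with a generative model.** Without side information, Shi et al. (2023) found the minimax rate for TV uncertainty, and Yang et al. (2026) treated average rewards. Zurek & Chen (2026) settled the non-robust rate up to constants. We recover the discounted rates as a special case, with larger logarithmic factors. Our proofs adapt the total variance argument of Azar et al. (2013) and the leave-one-out construction of Agarwal et al. (2020). Recentering at a reference value function comes from variance reduction (Sidford et al., 2018; Wainwright, 2019).

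**Estimation of functionals.** Donoho & Liu (1991) related minimax rates to a Hellinger modulus. Juditsky & Nemirovski (2009; 2020) built near-optimal estimators of linear functionals, and of their maxima, over convex sets and unions of convex sets. Lemma 6 is a version of their construction. It does not apply directly to an MDP, whose value depends nonlinearly on all rows at once. Our main new tool is an auxiliary control problem that distributes error among the rows (Lemma 2). Its telescoping form resembles potential-based shaping (Ng et al., 1999). The idea of estimating only what affects values appears in Farahmand et al. (2017).

## 3 Preliminaries and Problem Formulation

**Robust MDP.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r(s,a)\in[0,1]$ is known, $\gamma\in(0,1)$ is the discount factor, and $R\in[0,1)$ is the uncertainty radius. We write $\|\cdot\|$ for the supremum norm, $pv=\sum_s p(s)v(s)$, and
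$$\|p-q\|_{TV}=\tfrac12\|p-q\|_1,\qquad h^2(p,q)=\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2 .$$
Recall that $h^2/2\le\|p-q\|_{TV}\le h$. The robust value $V^\pi_P$ of a stationary policy around a kernel $P$ is the unique solution of
$$V(s)=\sum_a\pi(a|s)\Big[r(s,a)+\gamma\min_{\|q-P^{s,a}\|_{TV}\le R}qV\Big]$$
(Iyengar, 2005). The non-robust case is $R=0$. Put
$$H=\frac1{1-\gamma},\qquad \lambda=\gamma(1-R),\qquad L=\frac1{1-\lambda}.$$
Then $\gamma R\le1/L$ and $H/L=1+\gamma RH$. The symbols $c,C,C_0,C_1$ denote positive absolute constants.

**Trimmed values.** Define
$$F(p,v)=\gamma\min\Big\{xv:\ 0\le x\le p,\ \sum_s x(s)=1-R\Big\}=\max_{\alpha\in v(\mathcal S)}\gamma\,[\,p(v\wedge\alpha)-R\alpha\,].\tag{2}$$
For the second equality, note that $xv\ge x(v\wedge\alpha)\ge p(v\wedge\alpha)-R\alpha$. Equality holds when $x$ discards mass $R$ from the highest values of $v$ and $\alpha$ is the quantile
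$$\alpha(p,v)=\min\{y:p(v>y)\le R\}.$$

The map $F(p,\cdot)$ is monotone and $\lambda$-Lipschitz. The *trimmed value* $W^\pi_P\in[0,L]^S$ is the solution of $W(s)=\sum_a\pi(a|s)[r(s,a)+F(P^{s,a},W)]$.

The TV adversary moves the discarded mass to a worst state, so $\gamma\min_q qv=F(p,v)+\gamma R\min v$. Substituting in the Bellman equation verifies
$$V^\pi_P=W^\pi_P+\gamma RH\min_sW^\pi_P(s).\tag{3}$$
A deterministic policy that is optimal for trimmed values is therefore robustly optimal. A uniform error $e$ in $W$ gives an error of at most $(H/L)e$ in $V$.

**Problem Formulation.** The side information is a known set $\mathcal C=\prod_{s,a}\mathcal C^{s,a}$ containing $P_{\rm t}$. Each $\mathcal C^{s,a}$ is a union of at most $J$ nonempty compact convex sets of distributions. The source kernel enters only through $\mathcal C$. Distance, density and moment constraints have $J=1$. Closeness to one of $J$ candidate sources is a nonconvex example.

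We observe $n$ samples from each row $P_{\rm t}^{s,a}$, all independent. Values without a kernel subscript refer to $P_{\rm t}$, and $\pi^*$ is a deterministic policy attaining $W^*$ and $V^*$. The minimax risk is
$$\mathfrak R_n=\inf_{\hat\pi}\sup_{P_{\rm t}\in\mathcal C}\mathbb E\|V^*-V^{\hat\pi}\|,$$
where the learner returns a stationary, possibly randomized, policy.

## 4 Main Approach: Learning at the Value Modulus

### 4.1 Motivation

Write $P\sim_\epsilon Q$ if $P,Q\in\mathcal C$ and $h^2(P^{s,a},Q^{s,a})\le\epsilon$ for all $(s,a)$. When $\epsilon=1/n$, the samples from a row cannot reliably distinguish its two versions. The *value modulus* is
$$\omega(\epsilon)=\max_{\pi}\max_{P\sim_\epsilon Q}\|W^\pi_P-W^\pi_Q\|,$$
where $\pi$ ranges over deterministic policies. Our upper bound holds with a smaller quantity, which discounts policies and kernels whose values are far from the target's optimum. With $\kappa=10^{-5}$, let
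$$\omega_{\rm t}(\epsilon)=\max_{\pi}\max_{P\sim_\epsilon Q}\Big\{\|W^\pi_P-W^\pi_Q\|-\kappa\|W^\pi_P-W^*\|\Big\}.$$
Then $0\le\omega_{\rm t}\le\omega\le L$.

In general the rows cannot be estimated to squared Hellinger accuracy $1/n$. We instead estimate one number per row: the backup $F(P_{\rm t}^{s,a},v)$ of a reference vector $v$. The attainable accuracy varies over $\mathcal C^{s,a}$, and the errors accumulate along trajectories of the unknown kernel. The construction below accounts for both effects.

### 4.2 Estimation with an Error Budget

Fix $\epsilon,\zeta>0$ and $\mu=1/200$. For $v\in\mathbb R^S$, define the residual
$$c_v(s,a,p)=v(s)-r(s,a)-F(p,v).$$
The *budget* $g_v$ is the unique solution of
$$g_v(s)=\max_a\ \max_{\substack{p,q\in\mathcal C^{s,a}\\ h^2(p,q)\le\epsilon}}\Big\{|F(q,v)-F(p,v)|-\mu|c_v(s,a,p)|+\lambda\,pg_v\Big\}.\tag{4}$$
The right side is a $\lambda$-contraction and involves no unknown quantity. Define the tolerance
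$$\mathrm{tol}_v(s,a,p)=g_v(s)-\lambda\,pg_v+\mu|c_v(s,a,p)|.$$
For $p,q\in\mathcal C^{s,a}$ with $h^2(p,q)\le\epsilon$, equation (4) gives
$$|F(q,v)-F(p,v)|\le \mathrm{tol}_v(s,a,p).\tag{5}$$
In particular, the tolerance is nonnegative.

**Theorem 1.** *For every $v$ and $(s,a)$ there is a function $T^{s,a}_v$, with values in $[-\|v\|,\|v\|]$, that has the following property. If $p\in\mathcal C^{s,a}$ and $\hat p$ is the empirical law of $m$ samples from $p$, then with probability at least $1-2JSe^{-m\epsilon/4}$,*
$$|T^{s,a}_v(\hat p)-F(p,v)|\le\mathrm{tol}_v(s,a,p)+\zeta .$$

The tolerances add up to little more than the modulus. For a deterministic policy $\pi$ and a function $b(s,a)$, let
$$N^\pi(b)=\big\|(I-\lambda P_{\rm t}^\pi)^{-1}|b^\pi|\big\|,\qquad b^\pi(s)=b(s,\pi(s)).$$
When the argument $p$ of $c_v$ or $\mathrm{tol}_v$ is omitted, it is $P_{\rm t}^{s,a}$.

**Lemma 2.** *If $72\sqrt{L\epsilon}\le1/500$, then for every $v$ and every deterministic $\pi$,*
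$$N^\pi(\mathrm{tol}_v)\le16\,\omega_{\rm t}(\epsilon)+2\mu N^{\pi^*}(c_v)+\mu N^\pi(c_v).$$

**The learner.** Given $\delta,\zeta\in(0,1/2]$, set
$$\iota=\log\frac{2SAJL}{\delta\zeta},\qquad \epsilon=\frac{C_0\iota^2}{n},\qquad K=\lceil\log_2(1/\zeta)\rceil .$$
Split each row's samples into $K$ batches of size $m=\lfloor n/K\rfloor$. Start from $v_0=0$. For $k=1,\dots,K$:

1. Let $\hat P$ be the unconstrained empirical kernel of batch $k$.
2. With $v=v_{k-1}$, form the corrected reward
$$\hat r(s,a)=r(s,a)+T_v^{s,a}(\hat P^{s,a})-F(\hat P^{s,a},v).$$
3. Solve $v_k(s)=\max_a[\hat r(s,a)+F(\hat P^{s,a},v_k)]$, and let $\pi_k$ be a deterministic maximizing policy.

Return $\hat\pi=\pi_K$ and $\hat V=v_K+\gamma RH\min v_K$. By (3), step 3 is ordinary robust planning. The side information acts only through the reward correction.

### 4.3 Guarantees for the Transferred Policy

Our main result bounds the training and evaluation errors.

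**Theorem 3.** *There are absolute constants $C_0,C_1$ such that the following holds for every problem and every $P_{\rm t}\in\mathcal C$. If $n\ge C_1L\iota^2$, then with probability at least $1-\delta$,*
$$\max\big\{\|v_K-W^*\|,\ \|W^*-W^{\hat\pi}\|\big\}\le224\big[\omega_{\rm t}(C_0\iota^2/n)+L\zeta\big].$$
*Consequently,*
$$\max\big\{\|\hat V-V^*\|,\ \|V^*-V^{\hat\pi}\|\big\}\le224\Big[\frac HL\,\omega_{\rm t}\Big(\frac{C_0\iota^2}{n}\Big)+H\zeta\Big].\tag{6}$$

The floor $\zeta$ costs only a logarithm, so the last term can be made polynomially small.

Call a problem *symmetric* if $A\ge2$ and neither $r(s,a)$ nor $\mathcal C^{s,a}$ depends on $a$. The true rows may still differ between actions.

**Theorem 4.** *Let $n\ge CL$.*

*a) Every symmetric problem has $\mathfrak R_n\ge c\,\omega(1/n)$.*

*b) Take any problem with $\lambda\ge1/2$ and modulus $\omega$. There is a symmetric problem with the same $\gamma$ and $R$, two actions and $S+1$ states, whose modulus is at most $\omega$ at every radius and whose risk satisfies*
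$$\mathfrak R_n\ge c\,\frac HL\,\omega(1/n).$$
*At each original state $s$ it uses one of the given sets $\mathcal C^{s,a}$. The transitions from the added state are known.*

Thus, for each modulus that occurs, the worst case of (6) can be improved only by constants and by logarithmic factors in the sample size.

To compare with (1), let $\tau(\epsilon)$ be the largest TV distance between two members $p,q$ of one set $\mathcal C^{s,a}$ with $h^2(p,q)\le\epsilon$. When $n<C_1L\iota^2$, let the learner return an optimal policy for an arbitrary member of $\mathcal C$.

**Corollary 5.** *With probability at least $1-\delta$, the error $\|V^*-V^{\hat\pi}\|$ is at most $CH\zeta$ plus any of the following:*

*a) $C\iota^2(H/L)\,\omega(1/n)$, if $J=1$ and $n\ge C_1L\iota^2$;*

*b) $C\iota^2HL\,\tau(1/n)$, if $J=1$, for every $n\ge1$;*

*c) $C\iota H\sqrt{L/n}$, for every $n\ge1$.*

*Moreover, for every kernel estimator there is a $P_{\rm t}\in\mathcal C$ under which the right side of (1) has expectation at least $H^2\tau(1/n)/8$.*

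Part b) replaces $H^2$ by $HL$, and replaces the estimation error by $\tau(1/n)\le n^{-1/2}$. The rate in c) is that of Shi et al. (2023), so using side information costs at most logarithms relative to that rate.

**Remark 1.** *If $R\le1-\gamma$, then $H/L\le2$. If some state is known to be absorbing with reward zero, then $V^\pi=W^\pi$ for every $R$. In either case, taking $\delta=\zeta$ shows that each symmetric problem with convex side information satisfies*
$$c\,\omega(1/n)\le\mathfrak R_n\le C\iota^2\omega(1/n)+CH\zeta\qquad\text{for }n\ge C_1L\iota^2 .$$
*The lower bound needs some hypothesis such as symmetry, since a problem with one action has risk zero.*

## 5 Examples

### 5.1 Moment constraints

Let $R=0$ and $\phi:\mathcal S\to\mathbb R^k$. Suppose each $p\in\mathcal C^{s,a}$ has $\|p\phi-P_{\rm s}^{s,a}\phi\|\le d$, where $P_{\rm s}$ is the source kernel. Suppose also that each $V^\pi_P$ with $P\in\mathcal C$ is uniformly within $\theta$ of some $\langle w,\phi\rangle$ with $\|w\|_1\le B$.

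For rows $p,q\in\mathcal C^{s,a}$ with $h^2(p,q)\le\epsilon$, we then have $|(p-q)V^\pi_P|\le2dB+2\theta\sqrt\epsilon$. By contraction, $\omega(\epsilon)\le2H(dB+\theta\sqrt\epsilon)$. Theorem 3 gives error at most
$$CH\big(dB+\iota\,\theta/\sqrt n+\zeta\big).$$
With exact moments, the approximation error and the statistical error multiply.

### 5.2 An unbounded gain on five states

Take $R=0$, $\gamma=1/2$, two actions and $\theta\in(0,1/2)$. An initial state with reward zero leads to four known absorbing states with rewards $0,\theta,1-\theta,1$. The side information says that the transition probabilities satisfy $p_3+p_4=1/2$.

The initial value is $(1-\theta)/2+\theta(p_2+p_4)$. Hence $\omega(1/n)\asymp\theta/\sqrt n$, the lower estimate coming from a perturbation of the uniform law. By Remark 1, this is the minimax risk up to logarithms.

Without data the risk is of order $\theta$, and without the moment constraint it is of order $n^{-1/2}$. Since $\tau(1/n)\asymp n^{-1/2}$, the bound (1) also cannot give better than order $n^{-1/2}$. For $\theta=n^{-1/2}$, all three are of order $n^{-1/2}$, while our learner attains $\tilde O(1/n)$.

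## 6 Conclusion and Future Work

The value modulus measures what side information contributes to robust transfer. Three questions remain open. First, below the threshold $n\asymp L\iota^2$ we prove only Corollary 5 b) and c), and we do not know whether the modulus bound still holds. Second, an individual asymmetric problem can have risk smaller than our bound. Third, our results are statistical: we have not bounded the learner's running time or optimized its constants and logarithms.

## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript under review, n.d.

A. S. Awad, S. Ahmed, Y. Wang, and G. K. Atia. Robust transfer learning with side information. arXiv:2603.07921, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

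I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

A.-m. Farahmand, A. Barreto, and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.

F. Feng, W. Yin, and L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 9, 2020.

L. Lyu et al. Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345, 2025.

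A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

C. Qu, L. Shi, K. Panaganti, P. You, and A. Wierman. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. arXiv:2411.03810, 2024.

L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

Y. Yang, Y. Chen, and Y. Chi. Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

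## A Notation

In the proofs, $P$ and $Q$ are stochastic $S\times S$ matrices with rows $P_s$ and $Q_s$. Functions of rows are applied to matrices row by row. Products and inequalities of vectors are entrywise.

| Symbol | Definition |
|---|---|
| $G_P$ | $(I-\lambda P)^{-1}$, a nonnegative matrix with row sums $L$ |
| $N_P(b)$ | $\max_s\,(G_P\lvert b\rvert)(s)$, a norm that is monotone in $\lvert b\rvert$ |
| $D_P(u,v)$ | $[u-F(P,u)]-[v-F(P,v)]$ |
| $\Xi(p,q;u,v)$ | $[F(q,u)-F(p,u)]-[F(q,v)-F(p,v)]$ |
| $\beta_p(e)$ | $2\sqrt{\epsilon\,\mathrm{Var}_p(e)}+20\sqrt{\epsilon/L}\,\lVert e\rVert$, a norm in $e$ |
| $\eta$ | $72\sqrt{L\epsilon}$ |

## B Proofs

### B.1 Proof of Theorem 1

We use the following inequality of Csiszár (1984). If $\hat p$ is the empirical law of $m$ samples from $p$ and $U$ is a closed convex set of distributions, then
$$\Pr(\hat p\in U)\le\exp\Big(-m\inf_{x\in U}\mathrm{KL}(x\|p)\Big).$$

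**Lemma 6.** *Let $X,Y$ be nonempty compact convex sets of distributions. Let $\ell$ be continuous and concave on $X$, and let $u$ be continuous and convex on $Y$. Suppose $\ell(p)<u(q)$ whenever $p\in X$, $q\in Y$ and $h^2(p,q)\le\epsilon$. Then there is an affine function $T$ such that, for all $p\in X$ and $q\in Y$,*
$$\Pr\nolimits_p\big(T(\hat p)\le\ell(p)\big)\le e^{-m\epsilon/4},\qquad \Pr\nolimits_q\big(T(\hat q)\ge u(q)\big)\le e^{-m\epsilon/4}.$$

*Proof.* With $x$ ranging over distributions, put
$$U_-=\{(x,y):\exists p\in X,\ \mathrm{KL}(x\|p)\le\epsilon/4,\ \min\ell\le y\le\ell(p)\},$$
$$U_+=\{(x,y):\exists q\in Y,\ \mathrm{KL}(x\|q)\le\epsilon/4,\ u(q)\le y\le\max u\}.$$
Both sets are compact and convex, because KL is jointly convex and lower semicontinuous.

Suppose $(x,y_-)\in U_-$ and $(x,y_+)\in U_+$, with witnesses $p$ and $q$. The inequality $h^2\le\mathrm{KL}$ and the triangle inequality give $h^2(p,q)\le\epsilon$, so $y_-<y_+$. The closed convex set $U_+-U_-+(\{0\}\times[0,\infty))$ therefore misses the origin.

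Choose a linear form $\langle\varphi,x\rangle+ky$ that is at least $1$ on this set. Necessarily $k\ge0$. By compactness we may increase $k$ slightly, so that $k>0$ and the form remains positive on $U_+-U_-$. A level set of the form is then the graph of an affine function $T$ lying strictly above $U_-$ and strictly below $U_+$.

Hence $\{x:T(x)\le\ell(p)\}$ contains no $x$ with $\mathrm{KL}(x\|p)\le\epsilon/4$. The analogous statement holds for $\{x:T(x)\ge u(q)\}$. Csiszár's inequality completes the proof. ∎

Now fix $v$ and $(s,a)$, and write $\mathcal C^{s,a}=\bigcup_{i\le J}X_i$. The function $\psi(z)=z-\mu|v(s)-r(s,a)-z|$ is concave and increasing. For $\alpha\in v(\mathcal S)$, define
$$\ell_\alpha(p)=\psi\big(\gamma[p(v\wedge\alpha)-R\alpha]\big)-g_v(s)+\lambda\,pg_v,\qquad u(q)=F(q,v)+\zeta .$$
Each $\ell_\alpha$ is concave. By (2), $u$ is convex and
$$\max_\alpha\ell_\alpha(p)=F(p,v)-\mathrm{tol}_v(s,a,p).$$
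By (5), Lemma 6 applies to $\ell_\alpha$ on $X_i$ and $u$ on $X_j$. It gives affine functions $T_{i\alpha j}$. Set $T=\max_{i,\alpha}\min_jT_{i\alpha j}$.

Let $p\in X_{i_0}$, and let $\alpha_0$ maximize $\ell_\alpha(p)$. Outside at most $J+JS$ events, each of probability at most $e^{-m\epsilon/4}$,
$$\ell_{\alpha_0}(p)\le\min_jT_{i_0\alpha_0j}(\hat p)\le T(\hat p)\le\max_{i,\alpha}T_{i\alpha i_0}(\hat p)\le u(p).$$
Clipping $T$ to $[-\|v\|,\|v\|]$, which contains $F(p,v)$, does not increase its error. ∎

### B.2 Proof of Lemma 2

We first prove two lemmas, which are also used in the later proofs.

**Lemma 7.** *a) If $0\le M\le P$ and $M$ has row sums $\lambda$, then for every $b$,*
$$\tfrac13\|G_Pb\|\le\|(I-M)^{-1}b\|\le3\|G_Pb\|.$$
*b) For all $u,v$ there is such an $M$ with $D_P(u,v)=(I-M)(u-v)$. In particular,*
$$\tfrac13\|G_PD_P(u,v)\|\le\|u-v\|\le3N_P(D_P(u,v)).$$

*Proof.* a) In operator norm, $\|P-M\|=1/L$, so $\|M-\lambda P\|\le2/L$. Both resolvents have norm $L$. The identity
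$$(I-M)^{-1}=[I+(I-M)^{-1}(M-\lambda P)]\,G_P$$
gives the upper bound. Exchanging $M$ and $\lambda P$ gives the lower bound.

b) Fix a row $p$ of $P$, and let $x_u,x_v$ be minimizers in (2). Then
$$\gamma x_u(u-v)\le F(p,u)-F(p,v)\le\gamma x_v(u-v).$$
Take as the row of $M$ a convex combination of $\gamma x_u$ and $\gamma x_v$ that gives equality. ∎

Let $\mathcal F(u,v)$ consist of the functions $u\wedge\alpha-v\wedge\alpha'$, $\mathbf 1\{u>\alpha\}$ and $\mathbf 1\{v>\alpha'\}$, for $\alpha\in u(\mathcal S)$ and $\alpha'\in v(\mathcal S)$. It has at most $3S^2$ members. Consider the condition
$$|(q-p)f|\le2\sqrt{\epsilon\,\mathrm{Var}_p(f)}+2\epsilon\|f\|.\tag{7}$$

**Lemma 8.** *Let $L\epsilon\le1$.*

*a) If $h^2(p,q)\le\epsilon$, then (7) holds for every $f$. If $q$ is the empirical law of $m$ samples from $p$, then (7) holds for each fixed $f$ with probability at least $1-2e^{-m\epsilon}$.*

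*b) If (7) holds on $\mathcal F(u,v)$, then $|\Xi(p,q;u,v)|\le\beta_p(u-v)$.*

*c) For all $P,u,v$, we have $N_P(\beta_P(u-v))\le\eta\,N_P(D_P(u,v))$.*

*Proof.* a) Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Apply this to $f-pf$ and use Cauchy–Schwarz. The second statement is Bernstein's inequality.

b) Put $e=u-v$ and $p_y=p+y(q-p)$ for $y\in[0,1]$. Let $\alpha_y=\alpha(p_y,u)$ and $\alpha'_y=\alpha(p_y,v)$. By (2), $F(p_y,u)$ is a maximum of finitely many affine functions of $y$. Apart from finitely many points, its derivative is $\gamma(q-p)(u\wedge\alpha_y)$. The same holds for $v$, so
$$\Xi(p,q;u,v)=\gamma\int_0^1(q-p)f_y\,dy,\qquad f_y=u\wedge\alpha_y-v\wedge\alpha_y'.$$
The quantiles satisfy $|\alpha_y-\alpha'_y|\le\|e\|$, so $\|f_y\|\le\|e\|$. Also $f_y=e$ outside the union of $B_1=\{u>\alpha_y\}$ and $B_2=\{v>\alpha_y'\}$.

Since $p_y(B_i)\le R$, condition (7) gives
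$$p(B_i)\le R+2\sqrt{\epsilon\,p(B_i)}+2\epsilon\le R+\tfrac12p(B_i)+4\epsilon .$$
Thus $\gamma^2p(B_1\cup B_2)\le4\gamma R+16\epsilon\le20/L$. It follows that
$$\gamma\sqrt{\mathrm{Var}_p(f_y)}\le\sqrt{\mathrm{Var}_p(e)}+2\sqrt{20/L}\,\|e\|.$$
Apply (7) to $f_y$, and use $\epsilon\le\sqrt{\epsilon/L}$ and $4\sqrt{20}+2<20$.

c) Let $e=u-v$ and $b=D_P(u,v)$. Lemma 7 gives $\|e\|\le3N_P(b)$ and
$$|e-Pe|=|b+(M-P)e|\le|b|+\|e\|/L .$$
Therefore
$$\mathrm{Var}_P(e)\le P(e^2)-e^2+2\|e\|\,|e-Pe|\le-(I-\lambda P)e^2+3\|e\|^2/L+2\|e\|\,|b|.$$
Multiplying by $G_P$ gives
$$G_P\mathrm{Var}_P(e)\le3\|e\|^2+2\|e\|N_P(b)\le33N_P(b)^2 .$$
By Cauchy–Schwarz, $G_P\sqrt{\mathrm{Var}_P(e)}\le6\sqrt L\,N_P(b)$. Hence $N_P(\beta_P(e))\le(12+60)\sqrt{L\epsilon}\,N_P(b)$. ∎

Combining the three parts, if $L\epsilon\le1$ and $h^2(P_s,Q_s)\le\epsilon$ for all $s$, then
$$N_P\big(\Xi(P,Q;u,v)\big)\le\eta\,N_P\big(D_P(u,v)\big).\tag{8}$$

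We now prove Lemma 2. Write $g=g_v$ and $B=N^{\pi^*}(c_v)$. The definition of the tolerance gives, for every deterministic $\pi$,
$$0\le G_{P_{\rm t}^\pi}\mathrm{tol}_v^\pi=g+\mu\,G_{P_{\rm t}^\pi}|c_v^\pi|.\tag{9}$$
Taking $\pi=\pi^*$ shows that $g\ge-\mu B$. By (9), it remains to prove $g\le16\omega_{\rm t}(\epsilon)+2\mu B$.

*Step 1: the maximizers in (4).* They form a policy $\sigma$ and matrices $P,Q$. Write $N=N_P$, and put
$$d=F(Q,v)-F(P,v),\qquad \bar c=v-r^\sigma-F(P,v).$$
Then $g=G_P(|d|-\mu|\bar c|)$. Together with $g\ge-\mu B$, this gives
$$g\le N(d),\qquad \mu N(\bar c)\le N(d)+\mu B.\tag{10}$$

Let $w$ solve $w=r^\sigma+F(P,w)$. Then $\bar c=D_P(v,w)$, and Lemma 7 gives
$$\|w-W^*\|\le\|w-v\|+\|v-W^*\|\le3N(\bar c)+3B .$$
Let $Q'$ take each of its rows from $P$ or from $Q$, and let $w'$ solve $w'=r^\sigma+F(Q',w')$. Since $\mathcal C$ is a product set, $P$ and $Q'$ extend to kernels related by $\sim_\epsilon$. The definition of $\omega_{\rm t}$ yields
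$$\|w'-w\|\le\Omega:=\omega_{\rm t}(\epsilon)+3\kappa\,(N(\bar c)+B).$$

*Step 2: the differences at $w$.* Let $d_0=F(Q,w)-F(P,w)$, and let $Z$ be either $\{d_0>0\}$ or $\{d_0<0\}$. Choose $Q'$ to agree with $Q$ on $Z$ and with $P$ elsewhere. Then
$$D_P(w',w)=F(Q',w')-F(P,w')=d_0\mathbf 1_Z+\xi,\qquad \xi=\Xi(P,Q';w',w).$$
By (8), $N(\xi)\le\eta\,[N(d_0\mathbf 1_Z)+N(\xi)]$, so $N(\xi)\le N(d_0\mathbf 1_Z)/4$. Because $d_0\mathbf 1_Z$ has constant sign, Lemma 7 gives
$$N(d_0\mathbf 1_Z)=\|G_P(d_0\mathbf 1_Z)\|\le3\|w'-w\|+N(\xi)\le3\Omega+\tfrac14N(d_0\mathbf 1_Z).$$
Adding the bounds for the two choices of $Z$ gives $N(d_0)\le8\Omega$.

*Step 3: the differences at $v$.* We have $d-d_0=\Xi(P,Q;v,w)$. Using (8), then $24\kappa+\eta\le\mu/2$, and then (10),
$$N(d)\le8\Omega+\eta N(\bar c)\le8\omega_{\rm t}(\epsilon)+\tfrac\mu2\,(N(\bar c)+B)\le8\omega_{\rm t}(\epsilon)+\tfrac12N(d)+\mu B .$$
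Hence $g\le N(d)\le16\omega_{\rm t}(\epsilon)+2\mu B$. ∎

### B.3 Proof of Theorem 3

Given $C_0$, choose $C_1$ so that $\eta\le1/500$ and $n\ge K$. Write $c_k=c_{v_k}$ and
$$\rho(\pi)=\|W^*-W^\pi\|,\qquad \Lambda=16\omega_{\rm t}(\epsilon)+4L\zeta,\qquad E_k=\max_\pi\{N^\pi(c_k)-4\rho(\pi)\},$$
where the maximum is over deterministic policies. Then $N^{\pi^*}(c_k)\le E_k$ and $E_0\le L$. We show by induction that, with high probability,
$$E_k\le30\Lambda+2^{-k}L.\tag{11}$$
Condition on the first $k-1$ batches, assume (11) for $k-1$, and put $v=v_{k-1}$.

*Step 1: the error in each row.* Lemma 7 gives $\|v\|\le L+3E_{k-1}\le CL$. Since $|\hat r|\le1+2\|v\|$, we have $\|v_k\|\le CL^2$ after enlarging $C$. Fix a $\zeta$-net $\mathcal Z$ of $[-CL^2,CL^2]$ of size $O(L^2/\zeta)$.

For a state $s$ and a number $z$, let $w^{s,z}$ solve the planning equations of round $k$ with the equation at $s$ replaced by $w(s)=z$. For fixed $z$, this vector is independent of the batch-$k$ samples drawn at $s$. Contraction gives $\|w^{s,z}-w^{s,z'}\|\le|z-z'|$, and uniqueness gives $v_k=w^{s,v_k(s)}$.

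Consider the event that, for all $(s,a)$:

- the conclusion of Theorem 1 holds for $p=P_{\rm t}^{s,a}$;
- (7) holds for $p=P_{\rm t}^{s,a}$, $q=\hat P^{s,a}$ and every $f\in\mathcal F(w^{s,z},v)$ with $z\in\mathcal Z$.

Its complement has probability at most
$$2JS^2Ae^{-m\epsilon/4}+6S^3A|\mathcal Z|e^{-m\epsilon}.$$
Since $K\le2\iota$, we have $m\epsilon\ge C_0\iota/4$. For a large absolute $C_0$, this probability is at most $\delta/K$. We work on the event.

Define
$$\xi(s,a)=\hat r(s,a)+F(\hat P^{s,a},v_k)-r(s,a)-F(P_{\rm t}^{s,a},v_k).$$
By the definition of $\hat r$,
$$\xi(s,a)=\big[T_v^{s,a}(\hat P^{s,a})-F(P_{\rm t}^{s,a},v)\big]+\Xi(P_{\rm t}^{s,a},\hat P^{s,a};v_k,v).$$
Choose $z\in\mathcal Z$ with $\|w^{s,z}-v_k\|\le\zeta$, and apply Lemma 8 b) to $(w^{s,z},v)$. Replacing $w^{s,z}$ by $v_k$ changes $\Xi$ by at most $2\zeta$, and changes $\beta$ by at most $22\sqrt\epsilon\,\zeta\le\zeta$. Thus
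$$|\xi(s,a)|\le\mathrm{tol}_v(s,a)+\beta_{P_{\rm t}^{s,a}}(v_k-v)+4\zeta .$$

*Step 2: the error along a policy.* For every deterministic $\pi$, we have $D_{P_{\rm t}^\pi}(v_k,v)=c_k^\pi-c_{k-1}^\pi$. Lemma 2 and Lemma 8 c) give
$$N^\pi(\xi)\le\Lambda+2\mu E_{k-1}+(\mu+\eta)N^\pi(c_{k-1})+\eta N^\pi(c_k).$$
Use $\eta\le\mu/2$ and $N^\pi(c_j)\le E_j+4\rho(\pi)$ to obtain
$$N^\pi(\xi)\le Y+\frac{\rho(\pi)}{25},\qquad Y:=\Lambda+\tfrac72\mu E_{k-1}+\tfrac12\mu E_k.\tag{12}$$

*Step 3: the values.* The planning equations imply $c_k(s,a)\ge\xi(s,a)$, with equality when $a=\pi_k(s)$. Also $c_k^\pi=D_{P_{\rm t}^\pi}(v_k,W^\pi)$. Apply Lemma 7 with $\pi^*$ and with $\pi_k$, noting that $(I-M)^{-1}$ is nonnegative:
$$W^*-v_k\le3N^{\pi^*}(\xi)\le3Y,\qquad \|v_k-W^{\pi_k}\|\le3N^{\pi_k}(\xi)\le3Y+\tfrac3{25}\rho(\pi_k).$$
Adding these gives $\rho(\pi_k)\le7Y$. The second bound is then at most $4Y$. Since $W^{\pi_k}\le W^*$, we conclude that
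$$\rho(\pi_k)\le7Y,\qquad\|v_k-W^*\|\le4Y.\tag{13}$$

*Step 4: contraction.* From $c_k\ge-|\xi|$ we get $|c_k|\le c_k+2|\xi|$. By Lemma 7, (12) and (13), every deterministic $\pi$ satisfies
$$N^\pi(c_k)\le3\|v_k-W^\pi\|+2N^\pi(\xi)\le4\rho(\pi)+14Y .$$
Hence
$$E_k\le14Y=14\Lambda+0.245\,E_{k-1}+0.035\,E_k .$$
This implies $E_k\le15\Lambda+E_{k-1}/2$, which proves (11).

All $K$ rounds succeed with probability at least $1-\delta$. In the last round, (11) and $2^{-K}\le\zeta$ give $Y\le2\Lambda$. Now (13) proves the first claim of the theorem, and (3) gives (6). ∎

### B.4 Proof of Theorem 4

We use Le Cam's inequality: $\sum\min(\mathbb P,\mathbb Q)\ge\frac12\big(\sum\sqrt{\mathbb P\mathbb Q}\big)^2$ for any two laws on a finite set. Take $\epsilon=1/n$, and choose $C$ so that $\eta\le1/2400$.

**Part a).** A policy and two kernels attaining $\omega(1/n)$ supply two admissible rows at each state, at squared Hellinger distance at most $1/n$. Let $u$ be the optimal trimmed value of the MDP that offers these two rows as its actions. Name the rows $P_s,Q_s$ so that
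$$u=r+F(P,u),\qquad \Delta:=F(P,u)-F(Q,u)\ge0 .$$

Draw the target at random. Independently at each state, a fair coin designates one of the first two actions to have row $P_s$. All other actions have row $Q_s$. By symmetry this target lies in $\mathcal C$, and its optimal trimmed value is always $u$.

Let $z(s)$ be the probability that the learner's policy avoids the designated action at $s$. The two outcomes of the coin at $s$ induce data laws with affinity at least $(1-\frac1{2n})^{2n}\ge\frac14$. Le Cam's inequality gives $\mathbb Ez(s)\ge1/64$.

Write $N=N_P$. For any $z\in[0,1]^S$, the trimmed value $w$ of the corresponding policy satisfies $w=r+(1-z)F(P,w)+zF(Q,w)$. Hence
$$b:=D_P(u,w)=z\,(\Delta+\xi),\qquad\xi=\Xi(P,Q;u,w).$$
By (8), $N(b)\le N(\Delta)+\eta N(b)$. Together with Lemma 7, this gives
$$N(b)\le2N(\Delta),\qquad N(\xi)\le2\eta N(\Delta),\qquad 0\le u-w\le6N(\Delta).$$
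The two values that attain the modulus are both of this form. Therefore $\omega(1/n)\le6N(\Delta)$.

Let the rows of $M$ be $\gamma$ times minimizers in (2) for $(P_s,u)$. This matrix is not random. We have $F(P,u)=Mu$ and $F(P,w)\le Mw$, so $(I-M)(u-w)\ge b$. By Lemma 7,
$$u-w\ge(I-M)^{-1}(z\Delta)-6\eta N(\Delta).$$
The same lemma provides a nonrandom state $s_0$ with $[(I-M)^{-1}\Delta](s_0)\ge N(\Delta)/3$. Taking expectations,
$$\mathbb E\,(u-w)(s_0)\ge\Big(\frac1{192}-6\eta\Big)N(\Delta)\ge\frac{\omega(1/n)}{2400}.\tag{14}$$
By (3), $V^*-V^{\hat\pi}\ge u-w$, which proves a).

**Part b).** Let $\pi$ attain $\omega(1/n)$. Give each state two actions, each with reward $r(s,\pi(s))$ and constraint set $\mathcal C^{s,\pi(s)}$. This problem is symmetric. Its modulus is at most $\omega$, with equality at $1/n$. Let $s_0$ be the state provided by part a).

Replace the rewards by $(1+r)/2$. The trimmed values become $W'=(L+W)/2\in[L/2,L]^S$.

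Add a state $\bot$ with reward zero, to which the original rows assign no mass. Under both actions, $\bot$ moves to $s_0$ with probability $R+1/(\gamma L)$ and otherwise stays put. This probability is at most $1$ because $\lambda\ge1/2$. The trimmed values of the original states are unchanged. When $W'(\bot)\le W'(s_0)$, the equation at $\bot$ reads
$$W'(\bot)=(1-2/L)\,W'(\bot)+W'(s_0)/L .$$
By uniqueness, $W'(\bot)=W'(s_0)/2\le L/2$. The modulus is therefore still at most $\omega$, and $\bot$ has the least trimmed value under every policy and kernel. By (3), the robust value at $\bot$ is
$$\frac HL\,W'(\bot)=\frac{H}{4L}\big(L+W(s_0)\big).$$
Samples at $\bot$ carry no information, so (14) proves b). ∎

### B.5 Proof of Corollary 5

**Part a).** Divide the segment from $p$ to $q$ into $k$ equal steps. Each consecutive pair has the form $\frac1k(p,q)+(1-\frac1k)(x,x)$ for some distribution $x$. By joint convexity of $h^2$, its squared distance is at most $h^2(p,q)/k$. For convex $\mathcal C$, the triangle inequality now gives $\omega(k\epsilon)\le k\,\omega(\epsilon)$. Apply this in (6) with $k=\lceil C_0\iota^2\rceil$.

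**Part b).** For $w\in[0,L]^S$, equation (2) gives $|F(p,w)-F(q,w)|\le L\|p-q\|_{TV}$. Contraction then gives $\omega(\epsilon)\le L^2\tau(\epsilon)$. Together with a), this covers $n\ge C_1L\iota^2$.

Suppose $n<C_1L\iota^2$. If $\tau(1/n)\ge1/(2n)$, the claimed bound exceeds $H$ for large $C$, and is trivial.

Otherwise every $\mathcal C^{s,a}$ has TV diameter below $1/(2n)$. If one did not, convexity would supply a pair at TV distance exactly $1/(2n)$, and such a pair has $h^2\le1/n$. Thus all members of $\mathcal C$ are related by $\sim_{1/n}$. An optimal policy for any one of them has error at most $2(H/L)\,\omega(1/n)\le2HL\,\tau(1/n)$.

**Part c).** For $n<C_1L\iota^2$ the bound is trivial. Otherwise $\eta\le1/2$. Fix a deterministic policy and two kernels related by $\sim_\epsilon$, with induced matrices $P,Q$ and trimmed values $w,u$. Put $\xi=F(Q,u)-F(P,u)$. Then
$$\xi=\Xi(P,Q;u,0)=D_P(u,w),\qquad D_P(u,0)=r^\pi+\xi .$$
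By (8), $N_P(\xi)\le\eta\,(L+N_P(\xi))$, so $N_P(\xi)\le2\eta L$. Lemma 7 gives $\omega(\epsilon)\le6\eta L=432L^{3/2}\sqrt\epsilon$. Substitute this in (6).

**The final claim.** Take two targets that differ in one row only, where they equal a pair attaining $\tau(1/n)$. Their data laws have affinity at least $(1-\frac1{2n})^n\ge\frac12$. By Le Cam's inequality, these laws overlap in mass at least $1/8$. The triangle inequality shows that any estimator has expected TV error at least $\tau(1/n)/16$ under one of the two targets. Multiplying by $2H^2$ proves the claim. ∎
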